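# The Optimal Trade-off between Variance and Multiplications in Multilinear Trace Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased estimators $\operatorname{tr}(\Pi A\Pi^*)$ of the trace of a positive semidefinite matrix $A\in\mathbb R^{d^p\times d^p}$, where the sketch $\Pi$ must be cheap to apply to a Kronecker product of $p$ vectors. Khan, Pratap and Sharma [1] showed that Recursive TensorSketch, which uses about $pm$ multiplications, has relative variance $O(p/m)$ for $m\ge10p$. We ask how much better a multilinear circuit can do. Such a circuit may mix exponentially many bracketings of the $p$ factors and share work among them. When different bracketings do not cancel, we prove that the least relative variance attainable with $s\ge 8p$ multiplications is
$$\exp\Big(\Theta\Big(\frac{p^2}{s\,\ell^2}\Big)\Big)-1,\qquad \ell=1+\log_d(s/p),$$
as long as $\ell$ is at most a small multiple of $p$. For arbitrary multilinear circuits, constant variance with $p^{2-\gamma}$ multiplications requires cancellation by a factor $\exp(\tilde\Omega(p^\gamma))$. The optimum is attained with $O(p\log d)$ random bits. We also show that the sketch dimension $O(p/(\varepsilon^2\delta))$ in [1] is tight, so higher moments cannot improve it.

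## 1 Introduction

The trace of a large positive semidefinite (PSD) matrix $A\in\mathbb R^{d^p\times d^p}$ is commonly estimated from its products with a few random vectors. If these vectors are collected as the rows of $\Pi\in\mathbb C^{m\times d^p}$, the estimate is
$$T(A)=\operatorname{tr}(\Pi A\Pi^*).$$
We call $\Pi$ an *unbiased sketch with relative variance $\sigma^2$* if every real PSD matrix $A$ satisfies
$$\mathbb E[T(A)]=\operatorname{tr}(A),\qquad \operatorname{Var}(T(A))\le\sigma^2\operatorname{tr}(A)^2 .$$

Hutchinson's estimator [2] has $\sigma^2=2/m$, but its rows are unstructured vectors of length $d^p$. Rows that are Kronecker products [3, 4] are cheap to handle, but their variance is exponential in $p$. Khan, Pratap and Sharma [1] use the Recursive TensorSketch (RTS) of Ahle et al. [5]. For $m\ge10p$ they obtain $\sigma^2=O(p/m)$ from $O(p(d+m)\log m)$ random bits.

Few random bits and low variance can also be had without tensor structure [6]. The distinctive feature of RTS is that $\Pi(x_1\otimes\cdots\otimes x_p)$ can be computed with $s\le pm$ multiplications, together with linear operations. Hence $s\sigma^2=O(p^2)$, and even constant variance takes work quadratic in $p$.

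RTS combines the factors along one fixed tree. A more flexible algorithm could average over many trees and reuse intermediate products. This leads to the following question.

***Problem Statement:*** *How small can the variance of an unbiased sketch be if a multilinear algorithm applies it to a Kronecker product with $s$ multiplications?*

We measure cancellation between different trees by a number $\kappa\ge1$ (Definition 3). It equals $1$ for every algorithm that follows a single tree, whatever its coefficients. It also equals $1$ for every circuit whose products carry independent random signs.

**Our Contribution:**

- **Lower bound.** Every multilinear circuit satisfies $1+\sigma^2\ge c\kappa^{-2}\exp(cp^2/(s\ell^2))$, and a companion bound covers small variances (Theorem 6). For $\kappa=1$ these give $\log(1+\sigma^2)=\Omega(p^2/(s\ell^2))$ (Corollary 10). The numbers of rows, random bits and linear operations are unrestricted.
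- **Matching estimator.** Applying RTS to blocks of factors attains this bound (Theorem 11). Thus the cost in [1] can be reduced by a factor of order $\ell^2$ and, when $\kappa=1$, by no more. The randomness drops to $O(p\log d)$ bits (Lemma 12).
- **Failure probability.** The conclusion of [1] asks whether higher moments can improve its dependence on $\delta$. They cannot, for either the real or the complex estimator (Theorem 13).

The lower bound concerns the second moment, so it also applies to the JL moment property on which the kernel applications in [5] rest. It does not exclude faster circuits with very large $\kappa$, or circuits that are not multilinear.

## 2 Related Work

| Estimator | Multiplications | Relative variance | Randomness |
|---|---|---|---|
| Kronecker–Hutchinson [4] | $\le pm$ | $\le 3^p/m$ | $O(mpd)$ bits |
| Gaussian tensor train, rank $m$ and $m$ rows [7] | $\le pdm$ | $\le e^{2p/m}-1$ | $O(pdm^2)$ Gaussians |
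| RTS [1] | $\le pm$ | $\le e^{10p/m}-1$ | $O(p(d+m)\log m)$ bits |
| Blocked RTS [this paper] | $\le s$ | $\le e^{O(p^2/(s\ell^2))}-1$ | $O(p\log d)$ bits |
| Any circuit with $\kappa=1$ [this paper] | $\le s$ | $\ge e^{\Omega(p^2/(s\ell^2))}-1$ | unrestricted |

*Table 1. Cost, variance and randomness of structured trace estimators.*

Recent work analyzes tensor-train sketches and trace estimators [7, 8, 9]. The earlier lower bounds closest to ours concern specific formats. Meyer and Avron [4] treat Kronecker–Hutchinson estimators, and Meyer, Swartworth and Woodruff [10] treat well-conditioned Kronecker queries. Ma and Solomonik [11] bound the cost of Gaussian tensor-network embeddings that meet a sufficient condition for accuracy. Our bound starts from the variance guarantee itself and assumes no network.

Raz, Shpilka and Yehudayoff [12] and Alon, Kumar and Volk [13] prove size lower bounds for syntactically multilinear circuits, the latter nearly quadratic. They need a polynomial with full rank across every balanced partition of its variables. A good sketch need not have this property, since RTS has low rank across the partitions in its tree. Conversely, a small circuit that mixes trees can have full rank across every balanced partition [14]. We therefore decompose the sketch into pieces that have low rank across a random partition.

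We borrow several ideas. Bounding rank by the imbalance of a set of variables is due to Raz [15], and charging gates to nearby variables appears in [12, 13]. Fourth-moment formulas like Lemma 3 are standard [4, 7], and our symmetric differences are modeled on the domain walls used for random quantum circuits [16]. The single-collision event in Theorem 13 is the familiar obstruction for CountSketch; see [17].

## 3 Background

**Notation.** Throughout, $d,p\ge2$, and $c,C$ denote positive absolute constants. The elements of $[p]$ are called *sites*. For $I\subseteq[p]$ let $\mathcal H_I=\bigotimes_{i\in I}\mathbb C^d$. For $f\in\mathbb C^m\otimes\mathcal H_{[p]}$ and $S\subseteq[p]$, the *flattening* $M_S(f)$ is the matrix whose $d^{|S|}$ rows are indexed by the sites of $S$ and whose columns carry all other indices. Symmetric difference is written $\triangle$.

From now on, $S$ is a random subset of $[p]$, independent of the sketch, that contains each site independently with probability $1/(d+1)$.

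### 3.1 Recursive TensorSketch

**Definition 1 (CountSketch, TensorSketch and RTS [5, 18]).** Let $q\in\{1,2\}$. Take independent hash functions $h_1,\dots,h_q$ into $\mathbb Z_m$ and sign functions $\xi_1,\dots,\xi_q$, each 4-wise independent. Consider the map that multiplies coordinate $(u_1,\dots,u_q)$ by $\prod_j\xi_j(u_j)$ and adds it to output $\sum_jh_j(u_j)$. This is *CountSketch* for $q=1$ and *TensorSketch* for $q=2$. The signs are uniform on $\{\pm1\}$, or on $\{\pm1,\pm\mathrm i\}$ in the complex version.

*RTS* applies an independent CountSketch to each factor and merges the results along a binary tree by independent TensorSketches.

On a Kronecker product, each merge is a cyclic convolution. It takes $m$ multiplications in the Fourier basis.

**Lemma 1 (One layer; see [18] and the Appendix).** For every complex unit vector, the squared norm of its image has mean $1$. Its variance is at most $2/m$ for CountSketch and $8/m$ for TensorSketch.

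**Lemma 2 (Composition [1, proofs of Theorems 11 and 15]).** Let $\Pi$ be a product of independent layers $I\otimes K_j\otimes I$. Suppose that $\|K_jy\|^2$ has mean $1$ and variance at most $a_j$ for every complex unit vector $y$. Then every Hermitian PSD matrix $A$ satisfies $\mathbb E\,T(A)=\operatorname{tr}(A)$ and $\mathbb E\,T(A)^2\le\operatorname{tr}(A)^2\prod_j(1+a_j)$.

### 3.2 Two standard tools

**Lemma 3 (Fourth moment on product vectors).** Fix $\Pi$. Put $f=d^{-p/2}\Pi$ and $\rho_S=M_S(f)M_S(f)^*$. If $x$ is a Kronecker product of independent uniform unit vectors in $\mathbb C^d$, then
$$\mathbb E_x\|\Pi x\|^4=\mathbb E_S\big[d^{|S|}\operatorname{tr}(\rho_S^2)\big].$$

*Proof.* At each site, $\mathbb E(x_ix_i^*)^{\otimes2}=(I+\mathrm{swap})/(d(d+1))$. Expanding the product over sites gives $(d/(d+1))^p\sum_{R\subseteq[p]}\operatorname{tr}(\rho_R^2)$. Finally, $\Pr[S=R]=(d/(d+1))^pd^{-|R|}$. ∎

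**Lemma 4 (Little Grothendieck inequality [19, Section 5]).** For finitely many vectors $y_j$ in a Hilbert space and real numbers $c_{aj}$,
$$\sum_a\Big\|\sum_jc_{aj}y_j\Big\|^2\le\frac\pi2\Big(\max_j\sum_ac_{aj}^2\Big)\max_{\epsilon_j=\pm1}\Big\|\sum_j\epsilon_jy_j\Big\|^2 .$$

## 4 Variance Lower Bound for Multilinear Circuits

Definitions 2 and 3 describe the model, and Theorem 6 states the lower bound. Lemmas 7 and 8 relate the products of a circuit to the ranks of a random flattening. Lemma 9 shows that different choices of products make almost disjoint contributions. Section 4.1 combines these facts.

**Definition 2 (Multilinear circuit).** A *multilinear circuit*, also called a set-multilinear circuit, is a sequence of products. Each product multiplies two factors with disjoint nonempty *scopes* in $[p]$, and its own scope is their union.

- A factor with scope $\{i\}$ is a linear form in $x_i$.
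- A factor with a larger scope is a linear combination of earlier products with that scope.
- The outputs are linear combinations of products with scope $[p]$. They form the vector $\Pi(x_1\otimes\cdots\otimes x_p)$.

Coefficients are arbitrary complex numbers, and only products are counted as multiplications. In a random circuit, the scopes and coefficients may have any joint distribution.

**Definition 3 (Shapes and cancellation).** Expand the outputs by distributivity. A *term* chooses one product with scope $[p]$ and then, recursively, one product in each non-singleton factor of every chosen product. The scopes in a term, together with the singletons, form a binary tree with leaf set $[p]$, called its *shape*.

Let $\Pi_G$ be the sum of the terms of shape $G$, so that $\Pi=\sum_G\Pi_G$. The *cancellation factor* is
$$\kappa=\max_{\epsilon_G=\pm1}\frac{\mathbb E\|\sum_G\epsilon_G\Pi_G\|_F^2}{\mathbb E\|\Pi\|_F^2},$$
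where the signs $\epsilon_G$ are deterministic.

**Lemma 5 (Circuits with $\kappa=1$).** We have $\kappa=1$ in each of the following cases.

1. Each realization of the circuit has only one shape, which may be random.
2. The circuit is arbitrary, and every product is multiplied by an independent uniform sign.

*Proof.* In the first case, the signs $\epsilon_G$ do not change the norm. In the second, two distinct shapes differ in some scope. Negating all products with that scope preserves the distribution, negates one of the two sums $\Pi_G$, and fixes the other. Hence distinct shapes are uncorrelated. ∎

The first case covers all the constructions in Table 1. It allows any cancellation within a shape, including Fourier transforms and fast matrix multiplication.

**Theorem 6 (Variance lower bound).** Let $\Pi$ be an unbiased sketch with relative variance $\sigma^2$. Suppose it is computed by a random multilinear circuit with cancellation factor $\kappa$ and at most $s$ multiplications, where $s\ge p$. Put $\ell=1+\log_d(s/p)$ and $\ell'=1+\log_d(\kappa s)$. Then

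$$\text{(a)}\quad 1+\sigma^2\ge\frac c{\kappa^2}\exp\Big(\frac{cp^2}{s\ell^2}\Big),\qquad\qquad\text{(b)}\quad\sigma^2\ge\frac{cp^2}{\kappa^2s\,\ell'^2}\quad\text{if }\ell'\le cp .$$

For $I\subseteq[p]$, define its *excess* and two associated quantities by
$$e(I)=|I\cap S|-|I\setminus S|,\qquad \alpha(I)=\mathbb E_S\big[d^{e(I)}\mathbf 1[e(I)\ge0]\big],\qquad\beta=\frac{2\sqrt d}{d+1}.$$

**Lemma 7 (Moments of the excess).** For all $I,J\subseteq[p]$,
$$\mathbb E_S\,d^{(e(I)+e(J))/2}=\beta^{|I\triangle J|}.$$
In particular, $\mathbb E_S\,d^{e(I)}=1$ and $\Pr[e(I)\ge0]\le\beta^{|I|}$. Moreover, $\alpha(I)\ge1/2$ and $\beta\le d^{-1/12}$.

*Proof.* A site in both sets contributes the factor $(d+d\cdot d^{-1})/(d+1)=1$. A site in exactly one contributes $\beta$. Taking $J=I$ and $J=\emptyset$ gives the two consequences.

After reweighting by $d^{e(I)}$, each site of $I$ lies in $S$ independently with probability $d/(d+1)\ge1/2$. This gives $\alpha(I)\ge1/2$.

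Finally, $\beta=1/\cosh(\frac12\ln d)$, and $u^{-1}\ln\cosh u$ is increasing. It therefore suffices to check $d=2$, where $\beta<0.943<2^{-1/12}$. ∎

Let $\mathbf v=(v_1,\dots,v_k)$ be a tuple of products, with repetitions allowed. Write $\Pi_{\mathbf v}$ for the sum of all terms that use every $v_j$. Write $I_{\mathbf v}$ for the symmetric difference of the $k$ scopes.

**Lemma 8 (Rank of the terms through given products).** We have $\operatorname{rank}M_S(\Pi_{\mathbf v})\le d^{|S|-e(I_{\mathbf v})}$.

*Proof.* Let $V$ be the set of products in $\mathbf v$. We may assume that some term uses all of them. Their scopes are then distinct, and any two are nested or disjoint. For $v\in V$, let $R_v$ be its scope minus the scopes of the members of $V$ strictly inside it.

Cut a term that uses all of $V$ just above each member of $V$. This leaves one fragment rooted at each $v\in V$, which involves exactly the sites of $R_v$, and one top fragment. The members of $V$ at which a fragment stops are determined by the scopes. Thus the fragments can be chosen independently, and each choice reassembles into exactly one term. Consequently $\Pi_{\mathbf v}$ is a tensor product of one element of each $\mathcal H_{R_v}$ and a top factor.

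The set $I=I_{\mathbf v}$ is a union of sets $R_v$, so $\Pi_{\mathbf v}=g\otimes g'$ with $g\in\mathcal H_I$. Its flattening is the Kronecker product of a matrix with $d^{|I\setminus S|}$ columns and a matrix with $d^{|S\setminus I|}$ rows. The claim follows from $|I\setminus S|+|S\setminus I|=|S|-e(I)$. ∎

Fix an integer $2\le\tau\le p$. For a shape $G$ and a site $i$, let $J_G(i)$ be the smallest node of $G$ that contains $i$ and has at least $\tau$ sites.

**Lemma 9 (Random nodes rarely cancel).** Let $i_1,\dots,i_{2k}$ be independent uniform sites. If $\beta^\tau\le16k\tau/p$, then every shape $G$ satisfies
$$\mathbb E\,\beta^{|J_G(i_1)\triangle\cdots\triangle J_G(i_{2k})|}\le Q_k:=\Big(\frac{144k\tau}p\Big)^k .$$

*Proof.* We represent the nodes as intervals and show that each isolated left endpoint adds many sites to the symmetric difference.

Put $\theta=16k\tau/p$. We may assume $\theta\le1$. Draw $G$ in the plane with a smaller child on the left at every node, and number the leaves from left to right. Then $J_G(i_j)$ is an integer interval $(l_j,r_j]$ with
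$$r_j-l_j\ge\tau,\qquad 0<i_j-l_j<2\tau. \tag{1}$$
Indeed, the child containing $i_j$ has fewer than $\tau$ sites, and any child to its left is no larger.

Call $j$ *crowded* if $l_j$ is at distance less than $\tau$ from an endpoint of the interval of some $j'\ne j$. Such a $j'$ is a *witness* for $j$.

If $j$ is not crowded, the symmetric difference contains one of the intervals $(l_j-\tau,l_j]$ and $(l_j,l_j+\tau]$. Uncrowded left endpoints are at least $\tau$ apart, so each site is counted at most twice. Hence $u$ uncrowded indices force the symmetric difference to have at least $u\tau/2$ sites.

Suppose that all indices in $B\subseteq[2k]$ are crowded, and draw an edge from each to a witness. Delete one edge from every directed cycle. Cycles have length at least two, so what remains is an acyclic witness map on a subset $B'\subseteq B$ with $|B'|\ge|B|/2$.

For a fixed such map, reveal every index after its witness. By (1), each required proximity has conditional probability at most $8\tau/p$. There are at most $(2k)^{|B'|}$ maps on $B'$, and therefore
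$$\Pr[\text{all of }B\text{ is crowded}]\le\sum_{B'}\theta^{|B'|}\le(2\sqrt\theta)^{|B|}.$$
Summing over the set of crowded indices bounds the expectation by $(2\sqrt\theta+\beta^{\tau/2})^{2k}\le(9\theta)^k$. ∎

### 4.1 Proof of Theorem 6 via Random Flattenings

We write the sketch as a weighted average of tensors $y_h$. Lemma 9 shows that they have small norm, and Lemma 8 shows that their flattenings have small rank. The flattenings of the sketch must then have large singular values, which forces a large variance by Lemma 3.

*Proof.* **Reduction to eigenvalues.** For a complex unit vector $x$, the matrix $A=\operatorname{Re}(xx^*)$ is real and PSD, with trace $1$. It satisfies $T(A)=\frac12(\|\Pi x\|^2+\|\overline\Pi x\|^2)$.

Replace $\Pi$ by the stack of $\Pi/\sqrt2$ and $\overline\Pi/\sqrt2$. The new circuit has at most $2s$ products and the same $\kappa$. It satisfies $\mathbb E\|\Pi x\|^4\le1+\sigma^2$ for every complex unit vector $x$.

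Let $f,f_G,f_{\mathbf v}$ denote $\Pi,\Pi_G,\Pi_{\mathbf v}$ divided by $d^{p/2}$. Unbiasedness at $A=I$ gives $\mathbb E\|f\|^2=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the $d^{|S|}$ eigenvalues of $\rho_S$, which sum to $\|f\|^2$. Lemma 3 gives
$$\mathbb E\Big[d^{|S|}\sum_j\lambda_j^2\Big]\le1+\sigma^2,\qquad\mathbb E\Big[d^{|S|}\sum_j(\lambda_j-d^{-|S|})^2\Big]\le\sigma^2. \tag{2}$$
Here and below, $\mathbb E$ averages over both the circuit and $S$.

**Decomposition.** Fix $k\ge1$ and $2\le\tau\le p$ satisfying the hypothesis of Lemma 9. If a product $v$ has fewer than $\tau$ sites, give it weight $w_v=0$. Otherwise, let $pw_v$ be the total number of sites in those of its two factors that have fewer than $\tau$ sites.

In a term of shape $G$, the weight $w_v$ is the probability that $J_G(i)$ is the scope of $v$ for a uniform site $i$. The weights in every term therefore sum to $1$. With $w_{\mathbf v}=\prod_jw_{v_j}$, this gives $f=\sum_{\mathbf v}w_{\mathbf v}f_{\mathbf v}$, where the sum runs over all $k$-tuples.

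For each integer $h\ge0$, define
$$y_h=\sum_{\mathbf v:\ e(I_{\mathbf v})=h}\frac{w_{\mathbf v}}{\alpha(I_{\mathbf v})}f_{\mathbf v}.$$
The definition of $\alpha$ gives $f=\mathbb E_S\sum_hd^hy_h$.

Let $r_h=\operatorname{rank}M_S(y_h)$. Projecting onto the column space of this flattening gives $|\langle f,y_h\rangle|^2\le\|y_h\|^2\sum_{j\le r_h}\lambda_j$. By Cauchy–Schwarz,
$$1=(\mathbb E\|f\|^2)^2\le XY,\qquad X=\mathbb E\sum_hd^h\|y_h\|^2,\qquad Y=\mathbb E\sum_hd^h\sum_{j\le r_h}\lambda_j. \tag{3}$$

**Bounding $X$.** For a shape $G$, let $D=J_G(i_1)\triangle\cdots\triangle J_G(i_k)$ with independent uniform sites, and let $D'$ be an independent copy. Grouping terms by shape gives
$$y_h=\sum_Gc_G(S,h)f_G,\qquad c_G(S,h)=\mathbb E_D\frac{\mathbf 1[e(D)=h]}{\alpha(D)}.$$
These coefficients do not depend on the circuit. By Lemmas 7 and 9,
$$\mathbb E_S\sum_hd^hc_G(S,h)^2\le4\,\mathbb E_{D,D'}\mathbb E_S\,d^{(e(D)+e(D'))/2}=4\,\mathbb E_{D,D'}\beta^{|D\triangle D'|}\le4Q_k .$$
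Apply Lemma 4 to the $f_G$, viewed as square-integrable random tensors. Use the index $a=(R,h)$ and the coefficients $(\Pr[S=R]\,d^h)^{1/2}c_G(R,h)$. We obtain
$$X\le2\pi\kappa Q_k. \tag{4}$$

**Bounding $Y$.** The objects $f_{\mathbf v}$ and $I_{\mathbf v}$ depend only on the multiset underlying $\mathbf v$. There are at most $N=\binom{2s+k-1}k$ multisets. Let $N_h$ count those with positive weight and excess $h$. Lemmas 8 and 7 give
$$r_h\le N_hd^{|S|-h},\qquad\mathbb E\sum_hd^hN_h\le N.$$

Put $u_j=\sum_{h:\,r_h\ge j}d^h$, so that $Y=\mathbb E\sum_j\lambda_ju_j$. A sum of distinct powers of $d$ is at most twice its largest term. Hence
$$\sum_ju_j^2\le4\sum_hd^{2h}r_h\le4d^{|S|}\sum_hd^hN_h .$$
Cauchy–Schwarz and the first inequality in (2) yield
$$Y\le2\sqrt{(1+\sigma^2)N}. \tag{5}$$

For $k=1$ we can instead subtract $d^{-|S|}$ from each eigenvalue. The subtracted part is
$$\mathbb E\,d^{-|S|}\sum_hd^hr_h\le\mathbb E\sum_{h\ge0}N_h\le2s\beta^\tau,$$
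because every product of positive weight has at least $\tau$ sites. The second inequality in (2) then gives
$$Y\le2\sigma\sqrt{2s}+2s\beta^\tau. \tag{6}$$

**Part (a).** Set $a=1/(3e^2\cdot144^2)$, $\tau=\lceil C\ell\rceil$ and $k=\lfloor ap^2/(s\tau^2)\rfloor$. It suffices to prove
$$1+\sigma^2\ge e^k/(16\pi^2\kappa^2). \tag{7}$$
This is trivial if $k=0$. Otherwise $\tau\le p$ and $k\le s$.

For large $C$, Lemma 7 gives both $\beta^{\tau/2}\le p/s$ and $\beta^{\tau/2}\le a/(2\tau)$. Thus $\beta^\tau\le ap/(2s\tau)\le k\tau/p$, and Lemma 9 applies. Since $N\le(3es/k)^k$,
$$Q_k^2N\le\Big(\frac{3e\cdot144^2\,k\tau^2s}{p^2}\Big)^k\le e^{-k}.$$
Now (3), (4) and (5) give (7).

**Part (b).** Take $k=1$ and $\tau=1+\lceil12\log_d(4000\kappa s)\rceil$. Then $\tau\le C\ell'\le p$ and $\beta^\tau\le1/(4000\kappa s)$, so Lemma 9 applies. By (3), (4) and (6),
$$1\le905\,\kappa\frac\tau p\Big(2\sigma\sqrt{2s}+\frac1{2000\kappa}\Big).$$
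The second summand contributes at most $1/2$. Therefore $\sigma\ge cp/(\kappa\tau\sqrt s)$. ∎

**Corollary 10 (The case $\kappa=1$).** If $\kappa=1$, $s\ge p$ and $\ell\le cp$, then $\log(1+\sigma^2)\ge cp^2/(s\ell^2)$.

*Proof.* Put $z=p^2/(s\ell^2)$. Part (a) suffices when $z$ exceeds a large constant $z_0$. Otherwise, $\ell^2\le3s/p$ implies $p\le3z_0(s/p)^2$. Hence $\ell'=\ell+\log_dp\le C\ell$, and part (b) gives $\sigma^2\ge cz$. The claim follows because $z\le z_0$. ∎

**Remark 1.** Part (b) uses $\kappa$ only to control sums $\sum_v\eta_vf_v$. Such a sum is the first-order change in the output when each product $v$ has relative error $\eta_v$. Consider random errors that are independent of the circuit and depend on $v$ only through the scopes of its factors. If their mean-square effect on the output is always at most $K\ge1$ times their largest mean-square effect on a single shape, then (b) holds with $K$ in place of $\kappa$.

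## 5 Trace Estimator using Blocked Recursive TensorSketch

Definition 4 gives a small modification of RTS, and Theorem 11 shows that it meets the lower bound. Lemma 12 counts its random bits. Theorem 13 returns to the unmodified estimator and determines its failure probability.

**Definition 4 (Blocked RTS).** Given $s\ge8p$ with $\ell\le p$, put
$$b=\max\{1,\lfloor\log_d(s/(8p))\rfloor\},$$
and let $m$ be the largest power of two not exceeding $sb/(8p)$. Divide the sites into $n=\lceil p/b\rceil$ blocks of at most $b$ sites. Form the Kronecker product within each block exactly, and apply RTS of dimension $m$ to the $n$ resulting vectors.

**Theorem 11 (Unbiasedness, variance and cost).** Blocked RTS is unbiased, has $\kappa=1$, and uses at most $s$ multiplications. It satisfies $\log(1+\sigma^2)\le Cp^2/(s\ell^2)$.

*Proof.* The circuit has a single shape, so $\kappa=1$. A block needs no multiplications if $b=1$, and at most $2d^b\le s/(4p)$ otherwise. The merges need $(n-1)m\le s/8$. The total is at most $s$.

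Lemmas 1 and 2 give unbiasedness and $\log(1+\sigma^2)\le10n/m$. The claim follows from $n\le2p/b$, $m\ge sb/(16p)$ and $\ell\le b+5\le6b$. ∎

**Lemma 12 (Randomness complexity).** Blocked RTS can be sampled with $O(p\log d)$ random bits. Conversely, an unbiased sketch with $m$ rows and relative variance $\sigma^2$ that is sampled from $r$ bits has
$$r\ge2p\log_2d-2\log_2(2m)-\log_2(1+\sigma^2).$$

*Proof.* There are $O(p/b)$ hash and sign functions, with domains and ranges of size at most $bd^{b+1}$. Random cubic polynomials over a binary field give 4-wise independence with $O(b\log d)$ bits each.

For the converse, some seed has $\|\Pi\|_F^2\ge d^p$. For that seed, $\operatorname{Re}(\Pi^*\Pi)$ has rank at most $2m$, so it has a real unit eigenvector $x$ with eigenvalue at least $d^p/(2m)$. Taking $A=xx^\top$ gives $1+\sigma^2\ge2^{-r}(d^p/(2m))^2$. ∎

**Theorem 13 (Tightness of the concentration bound).** Consider real or complex RTS of dimension $m$, with fully random hash and sign functions as in the bit count of [1]. If $0<\varepsilon\le1/4$ and $d\ge1/(2\varepsilon)$, then some rank-one PSD matrix $A$ satisfies
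$$\Pr\big[|T(A)-\operatorname{tr}(A)|>\varepsilon\operatorname{tr}(A)\big]\ge2^{-15}\min\Big\{1,\frac p{\varepsilon^2m}\Big\}.$$
Thus, for $\delta<2^{-15}$, an $(\varepsilon,\delta)$-approximation requires $m=\Omega(p/(\varepsilon^2\delta))$.

*Proof.* We show that one collision at a leaf causes an error that the merges usually preserve. Let $u\in\mathbb R^d$ be a unit vector with $t$ equal nonzero entries, and take $A=(uu^\top)^{\otimes p}$.

First suppose $m\ge32p/\varepsilon^2$, and set $t=\lfloor1/(2\varepsilon)\rfloor$. Let $K$ count the colliding pairs of nonzero coordinates over all $p$ leaves. Its mean $\mu=p\binom t2/m$ satisfies $p/(64\varepsilon^2m)\le\mu\le1/2$. The collision events are pairwise independent, so
$$\Pr[K=1]\ge\mathbb EK-\mathbb E[K(K-1)]\ge\mu/2 .$$

Given $K=1$, the two colliding signs are opposite with probability at least $1/4$. The tensor leaving the leaves then has squared norm $1-2/t\le1-4\varepsilon$.

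By Lemmas 1 and 2, the merges have relative variance at most $e^{8p/m}-1\le\varepsilon^2/2$. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$T(A)\le(1+\varepsilon)(1-4\varepsilon)<1-\varepsilon.$$
The failure probability is therefore at least $\mu/16\ge p/(1024\varepsilon^2m)$.

If $512p\le m<32p/\varepsilon^2$, apply this bound with the larger tolerance $\sqrt{32p/m}\le1/4$. It gives failure probability at least $2^{-15}$.

If $m<512p$, take $t=2$. Each leaf maps $u$ to zero with probability at least $1/(4m)$. Hence $T(A)=0$ with probability at least $1-e^{-p/(4m)}\ge2^{-15}$. ∎

## 6 Conclusion

We determined the best variance of a sketch with a given number of multiplications, up to a constant factor in the exponent, for multilinear circuits whose shapes do not cancel. Mixing trees and sharing products do not improve on blocked RTS. The same construction reduces the randomness in [1] to $O(p\log d)$ bits. The dependence on $\delta$ in [1] belongs to the estimator itself, so improving it requires a change such as taking medians of independent copies.

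Two questions remain open. The first is whether $\kappa$ can be removed from Theorem 6. Take $d=2$ and $\sigma^2=O(1/p)$, and compress blocked RTS to $p$ rows by a final CountSketch. Removing $\kappa$ would show that some member of this explicit family, with $O(p)$ inputs and outputs, needs $\tilde\Omega(p^3)$ multiplications. That would exceed the nearly quadratic bound of [13]. The second question is whether Theorem 6 extends to sketches that are accurate with constant probability but have large variance.

## Appendix: Proof of Lemma 1

We include the standard argument because we need it for arbitrary complex inputs. Write $\xi_u=\prod_j\xi_j(u_j)$ and $H(u)=\sum_jh_j(u_j)$. For a unit input $y$, the squared output norm minus $1$ is
$$\sum_{u\ne v}y_u\overline{y_v}\,\xi_u\overline{\xi_v}\,\mathbf 1[H(u)=H(v)],$$
which has mean zero.

In its second moment, every expectation of signs is $0$ or $1$, and every product of indicators has expectation at most $1/m$. The variance is therefore at most $(\mathbb E|Z|^4-1)/m$, where $Z=\sum_u|y_u|\xi_u$.

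A single sign function satisfies $\mathbb E|\sum_ia_i\xi(i)|^4\le3\|a\|^4$. Applying this $q$ times, with Minkowski's inequality, gives $\mathbb E|Z|^4\le3^q$. ∎

## References

1. M. A. Khan, R. Pratap, A. Sharma. Accurate trace estimation with fewer random bits via Recursive TensorSketch. arXiv:2609.18577, 2026.
2. M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1989.
3. Z. Bujanović, D. Kressner. Norm and trace estimation with random rank-one vectors. *SIAM J. Matrix Anal. Appl.*, 2021.
4. R. A. Meyer, H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952.
5. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
6. J. K. Fitzsimons, M. A. Osborne, S. J. Roberts, J. F. Fitzsimons. Improved stochastic trace estimation using mutually unbiased bases. arXiv:1608.00117.
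7. P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
8. C. Camaño, E. N. Epperly, R. A. Meyer, J. A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
9. Z. Bujanović, D. Kressner, H. Olić. Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.
10. R. A. Meyer, W. Swartworth, D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. *ICML*, 2025.
11. L. Ma, E. Solomonik. Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. *NeurIPS*, 2022.
12. R. Raz, A. Shpilka, A. Yehudayoff. A lower bound for the size of syntactically multilinear arithmetic circuits. *SIAM J. Comput.*, 2008.
13. N. Alon, M. Kumar, B. L. Volk. Unbalancing sets and an almost quadratic lower bound for syntactically multilinear arithmetic circuits. *Combinatorica*, 2020.
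14. R. Raz, A. Yehudayoff. Balancing syntactically multilinear arithmetic circuits. *Comput. Complexity*, 2008.
15. R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. *J. ACM*, 2009.
16. A. M. Dalzell, N. Hunter-Jones, F. G. S. L. Brandão. Random quantum circuits anticoncentrate in log depth. *PRX Quantum*, 2022.
17. C. B. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.
18. N. Pham, R. Pagh. Tensor Sketch: fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025.
19. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.
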